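\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{The Optimal Exponent for Distributed Testing of the Rank of a Gaussian Cross-Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor and a detector observe the two parts of an i.i.d.\ sequence of zero-mean nonsingular Gaussian vectors and communicate at rate $R$. Under the null hypothesis the first $d$ canonical correlations are at least prescribed positive values. Under the alternative the cross-covariance matrix has rank at most $r<d$. The covariance matrices are otherwise unknown. We determine the optimal worst-case type-II error exponent for all dimensions and rates. For one-way communication and vanishing type-I error, isotropic quantization with binning is optimal. For interactive communication and any type-I error bound below one, the exponent is given by reverse water-filling with a ceiling. It equals the one-way exponent for a known null distribution with exactly the prescribed correlations. For $r\ge1$ and $R>0$, this known-null problem has no least favorable alternative.
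\end{abstract}

\section{Introduction}
Suppose that a sensor observes $\mb X^n=(\mb X_1,\ldots,\mb X_n)$, that a detector observes $\mb Y^n=(\mb Y_1,\ldots,\mb Y_n)$, and that the two share a noiseless link of rate $R\ge0$. The pairs $(\mb X_t,\mb Y_t)\in\mathbb R^m\times\mathbb R^q$ are i.i.d.\ according to a zero-mean Gaussian distribution with nonsingular covariance matrix. We call such a distribution a \emph{law}. The canonical correlations $\rho_1(P)\ge\rho_2(P)\ge\cdots$ of a law $P$ are the singular values of $\mb K_{\mb X}^{-1/2}\mb K_{\mb{XY}}\mb K_{\mb Y}^{-1/2}$. Fix integers $0\le r<d\le\min\{m,q\}$ and numbers $1>\rho_1\ge\cdots\ge\rho_d>0$. The detector has to decide which of the following classes contains the law:
\begin{align}
\mc H=0:&\quad \mc P\triangleq\{P:\ \rho_i(P)\ge\rho_i\text{ for }i=1,\ldots,d\},\label{eq:H0}\\
\mc H=1:&\quad \mc Q\triangleq\{Q:\ \operatorname{rank}\mb K_{\mb{XY}}\le r\text{ under }Q\}.\label{eq:H1}
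\end{align}
We seek the fastest exponential decay of the worst type-II error probability, subject to a bound on the worst type-I error probability.

Rate-limited testing between two \emph{known} distributions goes back to \cite{AC86,H87,SHA94}, and recent bounds appear in \cite{KW23,WG24,WW26}. Testing against conditional independence was solved in \cite{RW12}, and its vector Gaussian version in \cite{ZE19}. Escamilla, Zaidi and Wigger \cite{EZW20} observed that every Gaussian alternative makes $\mb X$ and $\mb Y$ conditionally independent given the statistic $\Ex_Q[\mb X|\mb Y]$. They used this to find the optimal exponent for pairs of laws that satisfy their condition~C. The rate-dependent part of that exponent depends on the alternative only through the subspace that the statistic spans, and the optimal quantizer is tuned to this subspace. One may then ask what is achievable when only a bound on the \emph{dimension} of the subspace is known. This is the alternative \eqref{eq:H1}. It leads to a distributed form of Bartlett's problem of testing the number of nonzero canonical correlations \cite{B41}.

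Composite hypotheses were treated at zero rate in \cite{SP92}. Closest to \eqref{eq:H0} is the work of Sahasranand and Tyagi \cite{ST20}, who determine the one-way communication cost up to constant factors when $q=1$ and $r=0$. Interactive testing against independence was studied in \cite{XK12}. For scalar Gaussian sources, \cite{HLPS19} bounds its exponent by $\rho_1^2R$.

Here we solve \eqref{eq:H0}--\eqref{eq:H1} for all $m,q,d,r$ and $R$. Theorem~\ref{th:one} gives the one-way exponent for vanishing type-I error. The main step of its converse is an exchange argument, which shows that the sensor must also describe the $r$ strongest canonical variates, at least as finely as the exponent requires for the others. Theorem~\ref{th:two} gives the interactive exponent, with a strong converse, and shows that it is also the one-way exponent when the null law is known. Both exponents are achieved by a version of the quantize-and-bin scheme of \cite{SHA94,RW12} that works uniformly over the two classes.

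The interactive converse adapts several known ideas. It conditions on the past of one source and the future of the other, as in \cite{K85}, and on the acceptance region, as in \cite{TW20}. It builds a coupling letter by letter, as Wu and Watanabe \cite{WW26} do for one-way tests. Its scalar ingredient, Lemma~\ref{lem:scalar}, is an unaveraged form of Courtade's strong entropy power inequality \cite{C16}, proved by monotone transport in the spirit of \cite{R17}.

Our notation is as follows. Logarithms are natural, $[k]=\{1,\ldots,k\}$ and $t^+=\max\{t,0\}$. A matrix $\mb Z$ has transpose $\mb Z^\dagger$, singular values $\sigma_1(\mb Z)\ge\sigma_2(\mb Z)\ge\cdots$ and norm $\|\mb Z\|=\sigma_1(\mb Z)$. We regard $\mb X^n$ and $\mb Y^n$ as matrices with $n$ columns. For a family $(U_i)$ we write $U_A=(U_i)_{i\in A}$ and $U_{-j}=(U_i)_{i\ne j}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $p_\rho$ is the standard bivariate normal density with correlation $\rho$. A law and its $n$-fold product are denoted by the same letter.

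\section{Formal problem statement}
In a \emph{one-way test} the sensor sends a message $M=\phi_n(\mb X^n)\in[\W_n]$, and the detector outputs
\begin{equation}
\hat{\mc H}=\psi_n(M,\mb Y^n)\in\{0,1\}.\label{eq:dec}
\end{equation}
In an \emph{interactive test} the terminals take turns for a finite number of rounds, which may grow with $n$. Each message is a function of the sender's observation and the earlier messages. Now $M$ denotes the whole transcript and $\W_n$ the number of its possible values, and the decision is again \eqref{eq:dec}. All maps are deterministic and measurable. For a null class $\mc P'\subseteq\mc P$, the error probabilities are
\begin{equation}
\alpha_n\triangleq\sup_{P\in\mc P'}P\{\hat{\mc H}=1\},\qquad
\beta_n\triangleq\sup_{Q\in\mc Q}Q\{\hat{\mc H}=0\}.
\end{equation}

\begin{definition}
Let $R\ge0$ and $\epsilon\in[0,1)$. The exponent $E^{\to}_\epsilon(R|\mc P')$ is the supremum of $\varliminf_n-\frac1n\log\beta_n$ over all sequences of one-way tests with
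\begin{equation}
\varlimsup_{n\to\infty}\alpha_n\le\epsilon,\qquad\varlimsup_{n\to\infty}\tfrac1n\log\W_n\le R.
\end{equation}
The same supremum over interactive tests is $E^{\leftrightarrow}_\epsilon(R|\mc P')$.
\end{definition}

Let $P^\star\in\mc P$ be the law with $\mb K_{\mb X}=\mb I$ and $\mb K_{\mb Y}=\mb I$ in which the $i$th entries of $\mb X$ and $\mb Y$ have correlation $\rho_i$ for $i\in[d]$, and all other cross-correlations vanish. Invertible linear maps of $\mb X$ and of $\mb Y$ preserve $\mc Q$. Hence $\mc P'=\{P^\star\}$ represents any known null law whose nonzero canonical correlations are $\rho_1,\ldots,\rho_d$.

For $A\subseteq[d]$, let $Q_A$ be obtained from $P^\star$ by setting the correlations with $i\notin A$ to zero. Each pair $(P^\star,Q_A)$ is a problem of the kind solved in \cite{ZE19,EZW20}.

\section{Optimal exponents against low-rank alternatives}
Let $\ell(t)=-\frac12\log(1-(t^+)^2)$ for $t<1$, let $\ell_i=\ell(\rho_i)$, and define
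\begin{align}
g_i(s)&\triangleq-\tfrac12\log\big(1-\rho_i^2+\rho_i^2e^{-2s}\big),&& s\ge0,\\
c_i(\theta)&\triangleq\tfrac12\log\frac{\rho_i^2}{1-(1-\rho_i^2)e^{2\theta}},&&0\le\theta<\ell_i .
\end{align}
The function $g_i$ is concave and strictly increasing, with slope at most $\rho_i^2$. The function $c_i$ is convex and increases strictly from $0$ to $\infty$. They satisfy
\begin{equation}
c_i(g_i(s))=s-g_i(s),\qquad e^{-2(\ell_i-\theta)}+\rho_i^2e^{-2c_i(\theta)}=1.\label{eq:id}
\end{equation}
A Gaussian description of the $i$th canonical variate at rate $s$ carries $g_i(s)$ nats about $\mb Y$, and binning lowers its rate to $c_i(g_i(s))$.

\begin{theorem}\label{th:one}
For $R\ge0$, let $s\ge0$ be the unique solution of
\begin{equation}
ms-\sum_{i=1}^rg_i(s)=R.\label{eq:s}
\end{equation}
Then
\begin{equation}
E_0^{\to}(R|\mc P)=\Theta_1(R)\triangleq\sum_{i=r+1}^dg_i(s).
\end{equation}
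\end{theorem}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:one}.
\end{IEEEproof}

\begin{theorem}\label{th:two}
For $R\ge0$, let
\begin{equation}
\Theta_2(R)\triangleq\max_{\theta_i\in[0,\ell_i),\,i\in[d]}\ \min\Big\{R-\sum_{i=1}^dc_i(\theta_i),\ \min_{A\subseteq[d],\,|A|=r}\ \sum_{i\in[d]\setminus A}\theta_i\Big\}.\label{eq:T2}
\end{equation}
For every $\epsilon\in[0,1)$,
\begin{equation}
E_\epsilon^{\leftrightarrow}(R|\mc P)=E_\epsilon^{\leftrightarrow}(R|\{P^\star\})=E_\epsilon^{\to}(R|\{P^\star\})=\Theta_2(R).
\end{equation}
Moreover, $E_\epsilon^{\to}(R|\mc P)\to\Theta_2(R)$ as $\epsilon\uparrow1$.
\end{theorem}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:two}.
\end{IEEEproof}

The maximization in \eqref{eq:T2} is solved in Section~\ref{sec:disc}. The proof of Theorem~\ref{th:two} also shows that any exponent below $\Theta_2(R)$ is achieved for $\mc P$ with a single feedback message whose length does not depend on $n$.

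\begin{remark}
For $m=d=1$ and $r=0$, both theorems give $g_1(R)$, the scalar exponent of testing against independence \cite{RW12}. For $r=0$, \eqref{eq:T2} is the one-way vector exponent of \cite{ZE19} in canonical coordinates. As $R\to\infty$, both $\Theta_1$ and $\Theta_2$ tend to $\sum_{i>r}\ell_i=D(P^\star\|Q_{[r]})$. Without a rate constraint, the truncation $Q_{[r]}$ is therefore a least favorable alternative.
\end{remark}

\begin{remark}
In the setting of \cite{ST20}, where $q=d=1$ and $r=0$, we obtain $\Theta_1(R)=g_1(R/m)$. Its slope $\rho_1^2/m$ at zero agrees with the order of their one-way result. With feedback we obtain $\Theta_2(R)=g_1(R)$. This conflicts with the interactive lower bound as stated in the arXiv version of \cite[Theorem~5]{ST20}, which retains the factor $m$ in front of $\log(1/\beta_n)$. That statement cannot hold for very small $\beta_n$, because the correlated direction can be located with $o(\log(1/\beta_n))$ bits (Section~\ref{sec:ach2}).
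\end{remark}

\section{Proof of Theorem~\ref{th:one}}\label{sec:one}
\subsection{A uniform coding lemma}
Both achievability proofs rest on one auxiliary result. A \emph{$k$-frame} is a $k\times n$ matrix with orthonormal rows. For large $n$, define
\begin{equation}
\mb F=(\mb X^n\mb X^{n\dagger})^{-1/2}\mb X^n,\qquad
\mb G=(\mb Y^n\mb Y^{n\dagger})^{-1/2}\mb Y^n,\qquad \mb C=\mb F\mb G^\dagger.
\end{equation}
We use three standard facts.

\emph{(F1)} Under any law, $(\mb F,\mb G)$ is distributed as $(\mb F_0\mb O,\mb G_0\mb O)$. Here $\mb O$ is a uniform $n\times n$ orthogonal matrix, $\mb F_0=[\mb I_m\ \mb 0]$, and $\mb G_0$ is a random $q$-frame that is independent of $\mb O$ and vanishes outside the first $m+q$ columns. Indeed, the distribution of $(\mb F,\mb G)$ is invariant under a common orthogonal map acting on the right, and Gram--Schmidt brings every pair of frames to this form.

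\emph{(F2)} If $\mb S$ is a fixed $a$-frame, $\mb G'$ is a uniform $b$-frame and $n>a+b$, then $\mb S\mb G'^\dagger$ has density proportional to $\det(\mb I-\mb Z\mb Z^\dagger)^{(n-a-b-1)/2}$ on $\{\|\mb Z\|<1\}$ \cite[Ch.~7]{E89}. This function is at most one and is bounded away from zero on a ball of radius $n^{-1/2}$, so the normalizing constant is $e^{o(n)}$. Thus, for fixed $t_i<1$, $k\le\min\{a,b\}$, $\eta>0$ and $\|\mb D\|<1$,
\begin{align}
\Pr\{\sigma_i(\mb S\mb G'^\dagger)\ge t_i\text{ for all }i\le k\}&\le e^{-n\sum_{i\le k}\ell(t_i)+o(n)},\label{eq:tail}\\
\Pr\{\|\mb S\mb G'^\dagger-\mb D\|\le\eta\}&\ge e^{-nR_{\mb D}-o(n)},\qquad R_{\mb D}\triangleq\textstyle\sum_i\ell(\sigma_i(\mb D)).\label{eq:cover}
\end{align}

\emph{(F3)} We have $\sigma_i(\mb C)-\rho_i(P)\to0$ in probability, uniformly over all laws $P$. Indeed, both terms are invariant under invertible linear maps of $\mb X$ and of $\mb Y$, and when $\mb K_{\mb X}=\mb I$ and $\mb K_{\mb Y}=\mb I$ every sample covariance has variance at most $2/n$. Under $P^\star$ we also have $\mb C\to\mb K_{\mb{XY}}$ in probability.

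\begin{lemma}\label{lem:code}
Let $\mb D$ be an $m\times m$ matrix with $\|\mb D\|<1$. Let $1>\tau_1\ge\cdots\ge\tau_d\ge0$, $\eta>0$ and $R\ge0$. There are one-way tests with $\W_n=\lceil e^{nR}\rceil+1$ such that
\begin{equation}
P\big\{\hat{\mc H}=1\text{ and }\sigma_i(\mb{DC})\ge\tau_i-\eta\text{ for all }i\le d\big\}\to0\label{eq:L1a}
\end{equation}
uniformly over all laws $P$, and
\begin{equation}
\varliminf_{n\to\infty}-\frac1n\log\beta_n\ge\min\Big\{R-R_{\mb D}-\eta+\sum_{i=1}^d\ell(\tau_i-4\eta),\ \sum_{i=r+1}^d\ell(\tau_i-4\eta)\Big\}.\label{eq:L1b}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Draw $L=\lceil e^{n(R_{\mb D}+\eta)}\rceil$ independent uniform $m$-frames $\mb S_1,\ldots,\mb S_L$. Let $J$ be the first index with $\|\mb S_J\mb F^\dagger-\mb D\|\le\eta$. By \eqref{eq:cover}, $J$ exists with probability tending to one. Since $\mb F$ is uniform under every law, we can fix codebooks for which this holds under all laws at once.

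Assign the indices to $\lceil e^{nR}\rceil$ bins, in a way chosen below. The sensor sends the bin of $J$, or a failure symbol if $J$ does not exist. The detector declares $\hat{\mc H}=0$ if and only if it receives a bin that contains an index $j$ with
\begin{equation}
\sigma_i(\mb S_j\mb G^\dagger)\ge\tau_i-3\eta\quad\text{for all }i\le d.\label{eq:pass}
\end{equation}

To prove \eqref{eq:L1a}, write
\[
\mb S_J\mb G^\dagger=(\mb S_J\mb F^\dagger)\mb C+\mb S_J(\mb I-\mb F^\dagger\mb F)\mb G^\dagger.
\]
Given $\mb F$, the rows of $\mb G(\mb I-\mb F^\dagger\mb F)$ have norm at most one, and by (F1) they are rotationally invariant in a space of dimension $n-m$. Each entry of the last term therefore has second moment at most $1/(n-m)$. So $\|\mb S_J\mb G^\dagger-\mb{DC}\|\le2\eta$ with probability tending to one, uniformly over all laws. Singular values are $1$-Lipschitz, and \eqref{eq:L1a} follows.

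For \eqref{eq:L1b}, let $Q\in\mc Q$, and consider first the event that $j=J$ satisfies \eqref{eq:pass}. There is a $(q-r)\times q$ matrix $\mb B$ with orthonormal rows such that $\mb{BY}$ is independent of $\mb X$ under $Q$. The frame $\mb G'$ formed from $\mb B\mb Y^n$ is uniform and independent of $\mb S_J$. Its row space has codimension $r$ in that of $\mb G$. By interlacing, $\sigma_i(\mb S_J\mb G'^\dagger)\ge\sigma_{i+r}(\mb S_J\mb G^\dagger)$ for $i\le d-r$. By \eqref{eq:tail}, the event has probability at most $\exp\{-n\sum_{i>r}\ell(\tau_i-3\eta)+o(n)\}$, a bound that does not depend on $Q$.

Now consider the other indices in the bin. Take an $\eta$-net $\mc N$ of the $q$-frames supported on the first $m+q$ columns. Its size does not depend on $n$. For $\mb N\in\mc N$, let $b(\mb N)$ be the probability that, when $(\mb F,\mb G)=(\mb F_0\mb O,\mb{NO})$, some $j\ne J$ in the transmitted bin satisfies \eqref{eq:pass} with $4\eta$ in place of $3\eta$. By (F1), under \emph{every} law the probability of acceptance through an index $j\ne J$ is at most $\sum_{\mb N}b(\mb N)$. If the bins are assigned independently and uniformly, then by \eqref{eq:tail} this sum has mean at most
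\[
|\mc N|\,L\,e^{-nR}\exp\Big\{-n\sum_{i\le d}\ell(\tau_i-4\eta)+o(n)\Big\}.
\]
Fixing an assignment for which the sum is at most its mean gives \eqref{eq:L1b}.
\end{IEEEproof}

\subsection{Achievability}
With $s$ as in \eqref{eq:s}, apply Lemma~\ref{lem:code} to $\mb D=\sqrt{1-e^{-2s}}\,\mb I_m$ and $\tau_i=\rho_i\sqrt{1-e^{-2s}}$. By (F3) and \eqref{eq:L1a}, $\alpha_n\to0$. Since $R_{\mb D}=ms$ and $\ell(\tau_i)=g_i(s)$, both terms in \eqref{eq:L1b} tend to $\Theta_1(R)$ as $\eta\to0$.

\subsection{Converse}
Fix a one-way test. Put $A=[r]$ and $B=[m]\setminus A$, and set $\rho_i=0$ and $g_i\equiv0$ for $d<i\le m$. Let $\mb X^n$ be standard Gaussian, and let $\Omega$ be an independent uniform permutation of $[m]$. For $i\in[m]$, let $U_i\in\mathbb R^n$ be row $\Omega(i)$ of $\mb X^n$. Define
\begin{equation}
V_i=\rho_iU_i+\sqrt{1-\rho_i^2}\,Z_i,\qquad T=(M,\Omega),
\end{equation}
where the $Z_i$ are independent standard Gaussian vectors. The pairs $(U_i,V_i)$ are mutually independent and jointly independent of $\Omega$.

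Given $\Omega=\omega$, take $V_1,\ldots,V_d$ as the first rows of $\mb Y^n$ and fill the other rows with independent standard Gaussian noise. This defines a law in $\mc P$. Replacing $V_{r+1},\ldots,V_d$ by such noise as well defines a law in $\mc Q$. The divergence between the two resulting distributions of $(M,\mb Y^n)$ is $I(M;V_B|V_A,\Omega=\omega)$. Applying data processing to the decision and averaging over $\omega$, we get
\begin{equation}
(1-\alpha_n)\log\frac1{\beta_n}-\log2\le I(T;V_B|V_A)\triangleq n\theta.\label{eq:weak}
\end{equation}

Two tools will be used. The first is symmetry. Relabeling the $U_i$ amounts to composing $\Omega$ with a fixed permutation. This preserves the distribution of $\Omega$ and changes $T$ by a bijection. So it changes no mutual information that involves $T$, the $U_i$ and noisy observations of them.

The second is the conditional entropy power inequality \cite[Ch.~2]{EK11}. If $Z$ is standard Gaussian and independent of $(T',U_i)$, it gives
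\begin{equation}
I\Big(T';\rho_jU_i+\sqrt{1-\rho_j^2}\,Z\Big)\le n\,g_j\big(I(T';U_i)/n\big).\label{eq:epi}
\end{equation}

\emph{Step 1: the rate spent on $U_B$.} For an ordering $j_1,\ldots,j_{m-r}$ of $B$, let
\[
a_k=\tfrac1nI(T,V_A,U_{j_1},\ldots,U_{j_{k-1}};U_{j_k}).
\]
By symmetry, $a_k$ does not depend on the ordering. Its average $\bar a$ over $k$ satisfies $n(m-r)\bar a=I(T;U_B|V_A)$. The chain rule, data processing and \eqref{eq:epi} give
\[
n\theta\le\sum_kI(T,V_A,U_{j_1},\ldots,U_{j_{k-1}};V_{j_k})\le n\sum_kg_{j_k}(a_k).
\]
Averaging over all orderings and using concavity yields $\theta\le\sum_{j\in B}g_j(\bar a)$. Hence there is an $s_n\in[0,\bar a]$ with
\begin{equation}
\theta=\sum_{j=r+1}^dg_j(s_n),\qquad I(T;U_B|V_A)\ge n(m-r)s_n.\label{eq:step1}
\end{equation}

\emph{Step 2: one index in $B$ is finely described.} Since the $V_j$ are independent, the chain rule gives $n\theta\le\sum_{j\in B}I(T,V_{-j};V_j)$. The terms with $j>d$ vanish. By \eqref{eq:step1}, some $j\in\{r+1,\ldots,d\}$ satisfies
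\begin{equation}
I(T,V_{-j};V_j)\ge ng_j(s_n).\label{eq:step2}
\end{equation}

\emph{Step 3: so is every index in $A$.} Fix $i\in A$, and let $T_i=(T,V_{A\setminus\{i\}},U_B)$ and $b_i=I(T_i;U_i)/n$. Exchange $U_i$ and $U_j$ in the definition of the observations. That is, let
\[
V'_j=\rho_jU_i+\sqrt{1-\rho_j^2}\,Z_j,\qquad V'_i=\rho_iU_j+\sqrt{1-\rho_i^2}\,Z_i,
\]
and $V'_l=V_l$ for the other indices. Then $(T,V'_{-j})$ is a function of $T_i$ and of noise independent of $(T_i,V'_j)$. By \eqref{eq:step2}, symmetry and \eqref{eq:epi},
\[
ng_j(s_n)\le I(T,V'_{-j};V'_j)\le I(T_i;V'_j)\le ng_j(b_i).
\]
As $\rho_j>0$, this forces $b_i\ge s_n$. The pair $(U_i,V_i)$ is independent of $(V_{A\setminus\{i\}},U_B)$, and $T_i$ is independent of $V_i$ given $U_i$. Using \eqref{eq:epi} again, and then the monotonicity of $s-g_i(s)$, we obtain
\begin{equation}
I(T;U_i|V_A,U_B)=I(T_i;U_i)-I(T_i;V_i)\ge n\big(b_i-g_i(b_i)\big)\ge n\big(s_n-g_i(s_n)\big).\label{eq:step3}
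\end{equation}

\emph{Step 4: the total rate.} The vectors $U_i$, $i\in A$, are independent given $(V_A,U_B)$. Therefore, by \eqref{eq:step1} and \eqref{eq:step3},
\begin{align*}
\log\W_n\ge I(T;U_A,U_B|V_A)&\ge I(T;U_B|V_A)+\sum_{i\in A}I(T;U_i|V_A,U_B)\\
&\ge n\Big(ms_n-\sum_{i=1}^rg_i(s_n)\Big).
\end{align*}
Thus $\theta\le\Theta_1(\frac1n\log\W_n)$. The function $\Theta_1$ is continuous and increasing, so \eqref{eq:weak} and $\alpha_n\to0$ complete the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:two}}\label{sec:two}
\subsection{Achievability}\label{sec:ach2}
Let $(\theta_i)$ attain the maximum in \eqref{eq:T2}. It exists because $c_i(\theta)\to\infty$ as $\theta\uparrow\ell_i$. Put $s_i=\theta_i+c_i(\theta_i)$, so that $g_i(s_i)=\theta_i$. Let $\mb D$ be diagonal, with $D_{ii}=\sqrt{1-e^{-2s_i}}$ for $i\le d$ and $D_{ii}=0$ for $i>d$. Let $(\tau_i)$ be the decreasing rearrangement of $(\rho_iD_{ii})_{i\le d}$. Then $R_{\mb D}=\sum_is_i$, and the $\ell(\tau_i)$ are the $\theta_i$ in decreasing order. So the right-hand side of \eqref{eq:L1b} tends to $\Theta_2(R)$ as $\eta\to0$.

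\emph{Known null.} By (F3) and \eqref{eq:L1a}, the type-I error under $P^\star$ vanishes. Hence $E_0^{\to}(R|\{P^\star\})\ge\Theta_2(R)$.

\emph{Composite null with feedback.} Let $\mb O_1,\ldots,\mb O_{2^k}$ be an $\eta/4$-net of the $m\times m$ orthogonal matrices. Let test $l$ be the test of Lemma~\ref{lem:code} for the matrix $\mb D\mb O_l$. All these tests obey the same bound \eqref{eq:L1b}. By the singular value decomposition of $\mb C$, there is an orthogonal $\mb O'$ for which $\mb D\mb O'\mb C$ has the singular values $D_{ii}\sigma_i(\mb C)$. By (F3), with probability tending to one uniformly over $\mc P$,
\begin{equation}
\max_l\ \min_{i\le d}\big(\sigma_i(\mb D\mb O_l\mb C)-\tau_i\big)\ge-\eta/2.\label{eq:good}
\end{equation}

The sensor begins by sending the first $n_0=\lceil\sqrt n\rceil$ columns of $\mb F$, rounded to multiples of $n^{-2}$. This costs $O(\sqrt n\log n)$ nats. The detector multiplies the received matrix by $n/n_0$ times the transpose of the first $n_0$ columns of $\mb G$, and calls the result $\hat{\mb C}$.

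We claim that $\hat{\mb C}-\mb C\to0$ in probability, uniformly over all laws. The rounding error is negligible. By (F1), it then suffices that $n/n_0$ times the Gram matrix of the rows of the upper left $(m+q)\times n_0$ block of $\mb O$ tends to $\mb I$. This follows from the law of large numbers, since the first $m+q$ rows of $\mb O$ can be written as $(\mb Z\mb Z^\dagger)^{-1/2}\mb Z$ with $\mb Z$ standard Gaussian.

The detector feeds back an index $l$ that attains the maximum in \eqref{eq:good} with $\hat{\mb C}$ in place of $\mb C$, and the terminals run test $l$. If \eqref{eq:good} holds and $\|\hat{\mb C}-\mb C\|\le\eta/4$, then $\sigma_i(\mb D\mb O_l\mb C)\ge\tau_i-\eta$ for all $i\le d$. Union bounds over the $2^k$ tests, for each type of error, give $E_0^{\leftrightarrow}(R|\mc P)\ge\Theta_2(R)$.

\emph{Composite null without feedback.} The sensor sets aside $k$ samples and uses the signs of their first entries to choose $l$ uniformly. It announces $l$ and runs test $l$ on the other samples. By \eqref{eq:good} and \eqref{eq:L1a}, $\varlimsup_n\alpha_n\le1-2^{-k}$, while \eqref{eq:L1b} still holds. Hence $\lim_{\epsilon\uparrow1}E^{\to}_\epsilon(R|\mc P)\ge\Theta_2(R)$.

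\subsection{Two lemmas for the converse}
\begin{lemma}\label{lem:scalar}
Let $0<\rho<1$, and let the real pair $(X,Y)$ have density $u(x)v(y)p_\rho(x,y)$, where $u,v\ge0$ are bounded and measurable. Put $\delta=\log(2\pi e(1-\rho^2))-h(X|Y)-h(Y|X)$. Then
\begin{equation}
e^{-2I(X;Y)}+\rho^2e^{-2\delta}\le1.\label{eq:scalar}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z$ be standard normal and $h_0=h(Z)=\frac12\log2\pi e$. The function $\chi(z,z')=\Phi(\min\{z,z'\})-\Phi(z)\Phi(z')$ is a probability density with standard normal marginals, because $\int\chi(z,z')\,dz'=\Cov(\mathbf 1\{Z>z\},Z)=\varphi(z)$. For nondecreasing $a,b$ with $a(Z)$ and $b(Z)$ square-integrable, Hoeffding's covariance identity gives
\[
\Cov(a(Z),b(Z))=\iint\chi(z,z')\,da(z)\,db(z')\ge\iint\chi(z,z')\,a'(z)\,b'(z')\,dz\,dz'.
\]
By Jensen's inequality, if $\log a'(Z)$ and $\log b'(Z)$ have integrable negative parts,
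\begin{equation}
\log\Cov(a(Z),b(Z))\ge\Ex\log a'(Z)+\Ex\log b'(Z).\label{eq:cov}
\end{equation}
Suppose that $a(Z)$ has a density $f$, distribution function $F$ and finite entropy. Differentiating $F(a(z))=\Phi(z)$ gives $a'(z)=\varphi(z)/f(a(z))$ almost everywhere, so
\begin{equation}
\Ex\log a'(Z)=h(a(Z))-h_0.\label{eq:jac}
\end{equation}

The density of $(X,Y)$ is at most a constant times $p_\rho$, so its entropies and $I(X;Y)$ are finite. Let $\xi=\Phi^{-1}(F_X(X))$ and $\zeta=\Phi^{-1}(F_Y(Y))$, where $F_X$ and $F_Y$ are the marginal distribution functions. Both are standard normal, and they determine $X$ and $Y$ almost surely. In particular, $h(\xi|Y)=h_0-I(X;Y)$.

The distributions of $X$ given $Y=y$ form an exponential family with natural parameter $\lambda y$, where $\lambda=\rho/(1-\rho^2)$. The set of $y$ with $\Ex[\xi^2|Y=y]<\infty$ is an interval of full probability. On its interior, $\bar\xi(y)=\Ex[\xi|Y=y]$ is smooth and
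\[
\bar\xi'(y)=\lambda\Cov(\xi,X|Y=y)\ge0.
\]
Given $Y=y$, both $X$ and $\xi$ have densities and are nondecreasing functions of one standard normal variable. So \eqref{eq:cov} and \eqref{eq:jac} give, for almost every value $y$ of $Y$,
\[
\log\bar\xi'(y)\ge\log\lambda+h(\xi|Y=y)+h(X|Y=y)-2h_0 .
\]
Now write $Y=a(\zeta)$ with $a$ nondecreasing, and put $\gamma=\Ex[\xi\zeta]=\Cov(\bar\xi(a(\zeta)),\zeta)$. Applying \eqref{eq:cov} and \eqref{eq:jac} once more,
\begin{align*}
\log\gamma\ge\Ex\log\bar\xi'(Y)+h(Y)-h_0
&\ge\log\lambda-I(X;Y)+h(X|Y)+h(Y)-2h_0\\
&=\log\rho-\delta.
\end{align*}
Finally, $h_0-I(X;Y)=h(\xi|\zeta)\le h(\xi-\gamma\zeta)\le h_0+\frac12\log(1-\gamma^2)$. The last two bounds give \eqref{eq:scalar}.
\end{IEEEproof}

For $i\in[d]$, let $\Lambda_i$ and $\Gamma_i$ be the averages of
\[
\log\frac{p_{\rho_i}(x,y)}{\varphi(x)\varphi(y)}\qquad\text{and}\qquad\frac{(x-\rho_iy)^2+(y-\rho_ix)^2}{2(1-\rho_i^2)}-1,
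\]
respectively, over the $n$ pairs $(x,y)$ in the $i$th rows of $\mb X^n$ and $\mb Y^n$. Under $P^\star$ their means are $\ell_i$ and $0$, and their variances are $O(1/n)$.

\begin{lemma}\label{lem:rect}
Let $\mc R=\{\mb X^n\in\mc X,\ \mb Y^n\in\mc Y\}$ be an event with $P^\star(\mc R)>0$, and let $\Ex_{\mc R}$ denote expectation under $P^\star(\cdot|\mc R)$. There are real numbers $I_i,\delta_i$, $i\in[d]$, with
\begin{equation}
e^{-2I_i}+\rho_i^2e^{-2\delta_i}\le1,\qquad\delta_i+\Ex_{\mc R}\Gamma_i\ge0,\label{eq:R0}
\end{equation}
such that
\begin{align}
\frac1n\log\frac{P^\star(\mc R)}{Q_\emptyset(\mc R)}&\le\frac1n\log\frac1{P^\star(\mc R)}-\sum_{i=1}^d\big(\delta_i+\Ex_{\mc R}\Gamma_i\big),\label{eq:R1}\\
\frac1n\log\frac{P^\star(\mc R)}{Q_A(\mc R)}&\le\sum_{i\in[d]\setminus A}\big(\Ex_{\mc R}\Lambda_i-I_i\big)\qquad\text{for every }A\subseteq[d].\label{eq:R2}
\end{align}
\end{lemma}

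\begin{IEEEproof}
List the $N=nd$ scalar pairs in the first $d$ rows as $(X_k,Y_k)$, $k\in[N]$. Let $i(k)$ be the row of pair $k$, and let $P_k$ be its distribution under $P^\star$. Write $X=(X_k)$ and $Y=(Y_k)$. Under $P^\star$ and under every $Q_A$, the other rows are independent standard Gaussian noise. Integrating them out gives $\Pr(\mc R|X,Y)=u(X)v(Y)$, with the same functions $0\le u,v\le1$ for all these laws. Below, all distributions refer to $(X,Y)$.

Let $\nu=uv\,P^\star/P^\star(\mc R)$ be the distribution of $(X,Y)$ given $\mc R$. Entropies and expectations are taken under $\nu$. Its density is bounded by a multiple of a Gaussian density, so the entropies are finite. Also,
\begin{equation}
\Ex\log u(X)+\Ex\log v(Y)=\log P^\star(\mc R)+D(\nu\|P^\star)\le0,\label{eq:uv}
\end{equation}
which shows that both expectations are finite. For any coupling $\tilde\nu$ of the marginals $\nu_X$ and $\nu_Y$, Jensen's inequality gives $\log Q_A(\mc R)\ge\Ex\log u(X)+\Ex\log v(Y)-D(\tilde\nu\|Q_A)$. Hence
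\begin{equation}
\log\frac{P^\star(\mc R)}{Q_A(\mc R)}\le D(\tilde\nu\|Q_A)-D(\nu\|P^\star).\label{eq:coupling}
\end{equation}

Put $H_k=(X_{<k},Y_{>k})$, and define
\[
u_k(X_k,H_k)=\Ex_{P^\star}[u(X)|X_k,H_k],\qquad v_k(Y_k,H_k)=\Ex_{P^\star}[v(Y)|Y_k,H_k].
\]
Integrating out $X_{>k}$, or $Y_{<k}$, or both, shows that under $\nu$:
\begin{itemize}
\item given $(X_{<k},Y)$, the density of $X_k$ is proportional to $u_k(x,H_k)P_k(x|Y_k)$, and so depends only on $(H_k,Y_k)$;
\item given $(X,Y_{>k})$, the density of $Y_k$ is proportional to $v_k(y,H_k)P_k(y|X_k)$, and so depends only on $(H_k,X_k)$;
\item given $H_k$, the density of $(X_k,Y_k)$ is proportional to $u_k(x,H_k)v_k(y,H_k)p_{\rho_{i(k)}}(x,y)$.
\end{itemize}
Let $I_i$ and $\delta_i$ be the averages of
\[
I(X_k;Y_k|H_k)\qquad\text{and}\qquad\log(2\pi e(1-\rho_i^2))-h(X_k|Y_k,H_k)-h(Y_k|X_k,H_k)
\]
over the $n$ indices with $i(k)=i$. By the third property, Lemma~\ref{lem:scalar} applies for almost every value of $H_k$. The left-hand side of \eqref{eq:scalar} is convex in $(I,\delta)$, so averaging gives the first part of \eqref{eq:R0}.

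Next, let
\[
a_k=\Ex\log\frac{\nu(X_k|Y_k,H_k)}{P_k(X_k|Y_k)}\ge0,\qquad b_k=\Ex\log\frac{\nu(Y_k|X_k,H_k)}{P_k(Y_k|X_k)}\ge0.
\]
Inserting the Gaussian densities gives $\sum_{k:\,i(k)=i}(a_k+b_k)=n(\delta_i+\Ex_{\mc R}\Gamma_i)$, which proves the second part of \eqref{eq:R0}. By the first two properties and the chain rule,
\begin{equation}
D(\nu\|P^\star)=D(\nu_Y\|P^\star_Y)+\sum_ka_k=D(\nu_X\|P^\star_X)+\sum_kb_k.\label{eq:chain}
\end{equation}
For $A=\emptyset$ and $\tilde\nu=\nu_X\otimes\nu_Y$, the right-hand side of \eqref{eq:coupling} thus equals $D(\nu\|P^\star)-\sum_k(a_k+b_k)$. Together with \eqref{eq:uv}, this proves \eqref{eq:R1}.

For \eqref{eq:R2}, write $h_k=(x_{<k},y_{>k})$ and choose
\[
\tilde\nu(x,y)=\nu(y)\prod_{k:\,i(k)\in A}\nu(x_k|y_k,h_k)\prod_{k:\,i(k)\notin A}\nu(x_k|h_k).
\]
If $(H_k,Y_k)$ has the same distribution under $\tilde\nu$ and $\nu$, then so does $(H_k,X_k)$, whichever of the two kernels is used. Now $(H_1,Y_1)=Y$, $(H_k,X_k)=(H_{k+1},Y_{k+1})$ and $(H_N,X_N)=X$. By induction all these vectors have their $\nu$-distributions, so $\tilde\nu$ is a coupling of $\nu_X$ and $\nu_Y$. The chain rule and \eqref{eq:chain} then give
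\[
D(\tilde\nu\|Q_A)-D(\nu\|P^\star)=\sum_{k:\,i(k)\notin A}\Big(\Ex\log\frac{\nu(X_k|H_k)}{\varphi(X_k)}-a_k\Big)=n\sum_{i\in[d]\setminus A}\big(\Ex_{\mc R}\Lambda_i-I_i\big).
\]
Now \eqref{eq:R2} follows from \eqref{eq:coupling}.
\end{IEEEproof}

\subsection{Converse}
Every exponent in Theorem~\ref{th:two} is at most $E^{\leftrightarrow}_\epsilon(R|\{P^\star\})$, so it suffices to bound this one. The acceptance event $\mc A=\{\hat{\mc H}=0\}$ of an interactive test is a disjoint union of at most $\W_n$ product events $\mc R$, one for each transcript. For large $n$ we have $p\triangleq P^\star(\mc A)\ge(1-\epsilon)/2$. Discard the null events and give each remaining one the weight $w_{\mc R}=P^\star(\mc R)/p$. Then
\[
\sum_{\mc R}w_{\mc R}\log\frac1{P^\star(\mc R)}\le\log\frac{\W_n}p,\qquad
\log\frac p{\beta_n}\le\sum_{\mc R}w_{\mc R}\log\frac{P^\star(\mc R)}{Q_A(\mc R)}\quad\text{for }|A|\le r,
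\]
where the second bound is the log-sum inequality.

The weighted average of $\Ex_{\mc R}$ is the expectation under $P^\star(\cdot|\mc A)$. By the Cauchy--Schwarz inequality, it equals $\ell_i+O(n^{-1/2})$ for $\Lambda_i$ and $O(n^{-1/2})$ for $\Gamma_i$. Let $\bar I_i$ and $\bar\delta_i$ be the weighted averages of the numbers in Lemma~\ref{lem:rect}. Averaging \eqref{eq:R1} and \eqref{eq:R2} yields
\[
\frac1n\log\frac1{\beta_n}\le\min\Big\{\frac1n\log\W_n-\sum_{i=1}^d\bar\delta_i,\ \min_{|A|=r}\sum_{i\in[d]\setminus A}(\ell_i-\bar I_i)\Big\}+O(n^{-1/2}).
\]
Define $\theta_i\in[0,\ell_i)$ by $c_i(\theta_i)=\bar\delta_i^{\,+}$. The second part of \eqref{eq:R0} gives $\bar\delta_i\ge c_i(\theta_i)-O(n^{-1/2})$. The first part holds for $(\bar I_i,\bar\delta_i)$ by convexity, and with \eqref{eq:id} it gives $\ell_i-\bar I_i\le\theta_i$. Therefore
\begin{equation}
\frac1n\log\frac1{\beta_n}\le\Theta_2\Big(\frac1n\log\W_n\Big)+O(n^{-1/2}).
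\end{equation}
Since $\Theta_2$ is nondecreasing and $1$-Lipschitz, the theorem follows. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}
We now solve \eqref{eq:T2} and compare the exponents. For $r=0$ the maximizer is the usual reverse water-filling, $\theta_i=(\ell_i-\mu)^+$. For $r\ge1$ a ceiling appears. For $\kappa\ge0$ and $\mu>0$, let
\[
w_i=1-\frac{e^{2\mu}-1}{e^{2(\ell_i-\kappa)}-1}\quad\text{if }\ell_i>\kappa+\mu,\qquad w_i=0\quad\text{otherwise}.
\]
Define $\mu_0>0$ by
\begin{equation}
1-e^{-2\mu_0}=\max_{r<k\le d}\ \frac{k-r}{\sum_{i=1}^k\rho_i^{-2}-r}.\label{eq:slope}
\end{equation}

\begin{proposition}\label{prop:wf}
Let $r\ge1$. For each $\mu\in(0,\mu_0)$ there is a unique $\kappa>0$ with $\sum_iw_i=r$. Put
\begin{equation}
\theta_i=\min\{\kappa,(\ell_i-\mu)^+\},\qquad\theta=\sum_{i=r+1}^d\theta_i,\qquad R=\theta+\sum_{i=1}^dc_i(\theta_i).
\end{equation}
Then $\theta_1=\cdots=\theta_{r+1}=\kappa$ and $\Theta_2(R)=\theta$. Every $R>0$ arises in this way, and the slope of $\Theta_2$ at zero is \eqref{eq:slope}.
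\end{proposition}

\begin{IEEEproof}
The sum $\sum_iw_i$ is continuous, and it is strictly decreasing in $\kappa$ and in $\mu$ while it is positive. At $\kappa=0$ it equals $\max_{0\le k\le d}\{k-(e^{2\mu}-1)\sum_{i\le k}(\rho_i^{-2}-1)\}$, which exceeds $r$ exactly when $\mu<\mu_0$. So $\kappa$ exists, is unique and is continuous in $\mu$. The $w_i$ are nonincreasing in $i$ and less than one. Hence $w_{r+1}>0$, and $\theta_1=\cdots=\theta_{r+1}=\kappa$. The objective in \eqref{eq:T2} therefore equals $\theta$ at $(\theta_i)$.

The weights $1-w_i$ lie in $[0,1]$ and sum to $d-r$. So $\min_{|A|=r}\sum_{i\notin A}\theta'_i\le\sum_i(1-w_i)\theta'_i$ for every $(\theta'_i)$, with equality at $(\theta_i)$. Let $\lambda=1/(e^{2\mu}-1)$. Since $c_i'(t)=1/(e^{2(\ell_i-t)}-1)$, the point $\theta_i$ maximizes the concave function $\lambda(1-w_i)t-c_i(t)$ on $[0,\ell_i)$. Bounding the outer minimum in \eqref{eq:T2} by the average of its terms with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$, we get
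\[
\Theta_2(R')\le\theta+(1-e^{-2\mu})(R'-R)\qquad\text{for all }R'\ge0.
\]
Thus $\Theta_2(R)=\theta$, and this line supports $\Theta_2$ at $R$. As $\mu\uparrow\mu_0$ we have $\kappa\to0$ and $R\to0$. As $\mu\downarrow0$ we have $\kappa\to\ell_{r+1}$ and $R\to\infty$. So every $R>0$ occurs, $\Theta_2$ is concave, and its slope at zero is the limit of the supporting slopes.
\end{IEEEproof}

The optimal test thus pays for the $r$ strongest variates, although they add nothing to the exponent against $Q_{[r]}$. If it ignored them, an alternative could use its $r$ correlations to imitate the variates that are described.

To measure this cost, let $\Theta_3$ be the function \eqref{eq:T2} computed for rank bound zero and the correlations $\rho_{r+1},\ldots,\rho_d$. Let $E_Q(R)$ be the one-way exponent, at vanishing type-I error, of $P^\star$ against a single known alternative $Q$.

\begin{corollary}
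Let $R>0$.
\begin{enumerate}
\item If $r\ge1$, then $\Theta_2(R)<\Theta_3(R)\le\inf_{Q\in\mc Q}E_Q(R)$. So no alternative is least favorable for $P^\star$.
\item If $m>d$ or $\rho_1>\rho_{r+1}$, then $\Theta_1(R)<\Theta_2(R)$. In this case feedback strictly increases the exponent for the null class $\mc P$ at vanishing type-I error, and the strong converse fails for one-way tests.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) Given $Q$, let the detector keep only $\mb{BY}$, with $\mb B$ as in the proof of Lemma~\ref{lem:code}. It is independent of $\mb X$ under $Q$. Under $P^\star$, by interlacing, its $i$th canonical correlation with $\mb X$ is at least $\rho_{i+r}$ for $i\le d-r$. The cost $c_i(\theta)$ is nonincreasing in $\rho_i$, so Theorem~\ref{th:two} with rank bound zero gives $E_Q(R)\ge\Theta_3(R)$. Next, delete $\theta_1,\ldots,\theta_r$ from the maximizer in Proposition~\ref{prop:wf}. This frees the rate $\sum_{i\le r}c_i(\kappa)>0$. Slightly increasing the other $\theta_i$ then shows that $\Theta_3(R)>\Theta_2(R)$.

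2) With $s>0$ as in \eqref{eq:s}, take $\theta_i=g_{\max\{i,r+1\}}(s)$ in \eqref{eq:T2}. The second term equals $\Theta_1(R)$. By \eqref{eq:id}, the first term is at least $\Theta_1(R)+(m-d)s$, with strict inequality if $\rho_1>\rho_{r+1}$. It therefore exceeds $\Theta_1(R)$, and a small increase of all the $\theta_i$ makes both terms exceed $\Theta_1(R)$.
\end{IEEEproof}

\begin{example}
Let $d=r+1$, so that the task is to detect the loss of one correlation. For $\theta\in[0,\ell_d)$, put $s=\theta+c_d(\theta)$. The functions $\Theta_3$, $\Theta_2$ and $\Theta_1$ reach the value $\theta$ at the respective rates
\[
R_3=s,\qquad R_2=s+\sum_{i=1}^rc_i(\theta),\qquad R_1=ms-\sum_{i=1}^rg_i(s).
\]
Take $m=q=d=2$, $\rho_1=0.8$ and $\rho_2=0.6$. The centralized exponent is $\ell_2\approx0.223$. To reach $\theta=0.2$ with one-way communication and vanishing type-I error, $R_3\approx1.237$ nats per sample suffice when both laws are known. The rate required is $R_2\approx1.399$ when only the null law is known, and $R_1\approx2.033$ when neither is. In the last case, feedback brings the required rate back down to $R_2$. As $\theta\uparrow\ell_2$, the difference $R_2-R_3$ tends to $c_1(\ell_2)\approx0.190$, whereas $R_1-R_2$ grows without bound.
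\end{example}

We have not determined $E_\epsilon^{\to}(R|\mc P)$ for fixed $\epsilon\in(0,1)$. Theorems~\ref{th:one} and~\ref{th:two} give its value at $\epsilon=0$ and its limit as $\epsilon\uparrow1$.

\end{document}
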